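\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\GL}{GL}

\title{A universal activation degree for wide polynomial neural~networks and Ottaviani's conjecture}
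\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deep polynomial neural network with wide inner layers and one output computes a sum of $r$-th powers of arbitrary forms, where $r$ is the activation degree. We prove that there is an absolute constant $r_0$ such that, for all $r\ge r_0$, the sums of $s$ powers of forms of degree $d$ in $n$ variables have the dimension predicted by counting parameters. No condition is imposed on $n$, $d$ or $s$. This proves Ottaviani's conjecture on the generic $r$-rank of forms for all but finitely many exponents $r$. For such activation degrees, at every depth and input dimension, we obtain the exact dimension of the neurovariety of these networks and the exact least width of the last hidden layer of a filling architecture with one output.
\end{abstract}

\section*{Introduction}

The functions computed by a neural network with activation $x\mapsto x^r$ are dense in an algebraic variety, the neurovariety. Kileel, Trager, and Bruna \cite{KTB} proposed its dimension as a measure of expressiveness. Two questions have guided the subject since. When does counting parameters give this dimension? How wide must the layers be for the neurovariety to fill its ambient space?

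Finkel, Rodriguez, Wu, and Yahl \cite{FRWY} answered the first question when the activation degree exceeds a threshold that is quadratic in the widths. Their tool is the theorem of Newman and Slater \cite{NS} on linear relations among powers of polynomials. Usevich, Borsoi, D\'erand, and Clausel \cite{UBDC} lowered the threshold to a linear one, and Massarenti and Mella \cite{MM} gave a geometric proof of that bound. A threshold that grows with the widths says little about the second question, because the widths needed for filling grow with the degree. The model answer to both questions is the Alexander--Hirschowitz Theorem \cite{AH}. For one hidden layer and one output, the parameter count is correct for every $r\geq5$, at every width and input dimension.

In a deep network, the last hidden layer raises forms of degree $d>1$ to the $r$-th power. This leads to the Waring problem for forms studied by Fr\"oberg, Ottaviani, and Shapiro \cite{FOS}. They proved that a general form of degree $rd$ in $n$ variables is a sum of $r^{n-1}$ such powers, which is optimal for very large $d$. Ottaviani conjectured that, for $r\ge3$ and $d\ge2$, the optimal number is always given by the parameter count \cite[Conjecture 1.2]{LORS}. The conjecture is known for binary forms \cite{LORS} and, by recent work of Dinh and H\`a, for ternary forms \cite{DH}. Casarotti and Postinghel \cite{CP} obtained non-defectivity in further ranges by degeneration. Blomenhofer and Casarotti \cite{BC} confined any failure to a window of values of the number of summands. The radius of this window is the number of coefficients of one form, which for deep networks is much larger than $r^{n-1}$.

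We prove the conjecture, together with the dimension formula for every number of summands, for all exponents above an absolute constant. The constant is effective but very large, and we have not computed it. The remaining exponents are not settled here.

The proof first obtains the answer up to a small relative error, uniformly in $n$ and $d$. It then removes the error by letting the neurons collide in pairs. After the collision, a fixed fraction of the tangent space depends linearly on free parameters. A defect would then produce two spaces of forms with an unusually small product, and a Brunn--Minkowski argument shows that no such spaces exist.

Section~\ref{s:notation} recalls neurovarieties and states the main result. Section~\ref{s:approx} contains the approximate statements, and Section~\ref{s:products} the inequality for products. Section~\ref{s:main} combines them and draws the consequences for networks. Section~\ref{s:outlook} lists questions that remain open.

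\section{Polynomial neural networks and sums of powers}\label{s:notation}

\subsection{Background}

\begin{definition}[Polynomial neural network]
A \emph{polynomial neural network} with \emph{architecture} $\bfd=(d_0,\dots,d_L)$ and \emph{activation degree} $r$ is a map
\[
W_L\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_1,\qquad W_i\in\mathbb{R}^{d_i\times d_{i-1}},
\]
where $\sigma$ raises each coordinate to the $r$-th power. It is a $d_L$-tuple of forms of degree $r^{L-1}$. The \emph{neurovariety} $\cV_{\bfd,r}$ is the Zariski closure of the set of these tuples. The architecture is \emph{filling} if $\cV_{\bfd,r}$ is the space of all such tuples of forms.
\end{definition}

The dimension of $\cV_{\bfd,r}$ is the generic rank of the Jacobian of the parameter map, so it can be computed over $\CC$. We use $n=t+1$ variables and write
\[
S=\CC[x_0,\dots,x_t],\qquad b(j)=b_t(j)=\dim S_j=\binom{j+t}{t},
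\]
with $b_t(j)=0$ for $j<0$. The \emph{density} of a subspace of $S_j$, or of a set of monomials of degree $j$, is its dimension, or cardinality, divided by $b(j)$. The sequence $b(j)$ is log-concave, and
\begin{equation}\label{eq:ratio}
\Big(\frac{i+1}{j+1}\Big)^t\le\frac{b_t(i)}{b_t(j)}\le\Big(\frac{i+t}{j+t}\Big)^t\qquad(0\le i\le j,\ t\ge1).
\end{equation}

Given $r$ and $d$, put
\[
D=rd,\qquad N=b(d),\qquad M=b(D).
\]
Let $\Sigma_s\subseteq S_D$ be the closure of the set of sums $g_1^r+\dots+g_s^r$ with $g_i\in S_d$. Differentiating the parameterization at general $g_1,\dots,g_s$ gives
\begin{equation}\label{eq:terracini}
\dim\Sigma_s=\dim\,(T_{g_1}+\dots+T_{g_s}),\qquad T_g:=g^{r-1}S_d .
\end{equation}
In particular, $\dim\Sigma_s\le\min\{sN,M\}$.

\subsection{Main result and example}

\begin{problem}
Is there an activation degree, independent of the number of variables, the degree $d$ and the width $s$, beyond which $\dim\Sigma_s=\min\{sN,M\}$?
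\end{problem}

Our main result says that there is.

\begin{theorem}\label{thm:main}
There is an absolute constant $r_0$ such that, for all $r\ge r_0$ and all $n,d,s\ge1$,
\[
\dim\Sigma_s=\min\left\{s\binom{d+n-1}{n-1},\ \binom{rd+n-1}{n-1}\right\}.
\]
In particular, a general form of degree $rd$ is a sum of $\lceil M/N\rceil$ powers $g^r$ with $g\in S_d$, and of no fewer.
\end{theorem}

\begin{corollary}\label{cor:networks}
Let $r\ge r_0$, $L\ge2$, $n=d_0$ and $d=r^{L-2}$. Suppose that $d_i\ge b(r^i)$ for $1\le i\le L-2$.
\begin{enumerate}
\item[(a)] If $d_L=1$, or more generally if $d_L$ divides $d_{L-1}$, then
\[
\dim\cV_{\bfd,r}=\min\{d_{L-1}(N+d_L-1),\ d_LM\}.
\]
\item[(b)] If $d_L=1$, the architecture is filling exactly when $d_{L-1}\ge\lceil M/N\rceil$. No choice of the inner widths makes a smaller $d_{L-1}$ filling.
\item[(c)] If $d_L=1$ and $(d_{L-1}+1)N\le M$, a general network function determines the neurons of the last hidden layer up to order and scale.
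\end{enumerate}
\end{corollary}

\begin{example}
Consider $\bfd=(4,d_1,d_2,1)$ with $d_1\ge\binom{r+3}{3}$. By \cite{FOS}, the width $d_2=r^3$ is filling. Here
\[
\frac MN=\frac{(r^2+1)(r^2+2)(r^2+3)}{(r+1)(r+2)(r+3)}
=r^3-6r^2+31r-126+\frac{462r^2+1200r+762}{(r+1)(r+2)(r+3)}.
\]
So for large $r$ the least filling width is $r^3-6r^2+31r-125$. Each neuron before the last one adds exactly $\binom{r+3}{3}$ to the dimension.
\end{example}

\begin{remark}
The key lemma of \cite{FRWY} says that $s$ pairwise non-proportional forms have linearly independent $r$-th powers when $r$ is large compared with $s^2$. By \eqref{eq:terracini}, Theorem~\ref{thm:main} is a sharp counterpart for general forms. Their powers $g_i^{r-1}$ satisfy no relation, even with coefficients in $S_d$, until a dimension count forces one.
\end{remark}

In what follows, ``$r$ is large'' means that $r$ exceeds a bound depending only on the constants named in the statement, and never on $t$, $d$ or $s$.

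\section{Packing and covering spaces of forms}\label{s:approx}

In this section, $t\ge1$. We show that general subspaces resembling $T_g$ are independent until they occupy almost all of $S_D$ (Proposition~\ref{prop:packing}), and that a few more then span the rest (Proposition~\ref{prop:covering}).

\subsection{A prior result by Macaulay, in terms of densities}

Macaulay's theorem \cite{Mac} says that, among subspaces of $S_j$ of a given dimension, the lexicographic segment generates an ideal of least dimension in every degree. We use it in the following form.

\begin{lemma}\label{lem:macaulay}
If a homogeneous ideal of $S$ has density $\theta_j$ in degree $j$, then $\theta_j\le\theta_J^{(J+t)/(j+t)}$ for $j\le J$. In particular, $\theta_j\le\theta_J$.
\end{lemma}

\begin{proof}
We may assume that the ideal is generated by a nonzero lexicographic segment $x_0^{a+1}S_{j-a-1}+x_0^aU$, where $U\subseteq\CC[x_1,\dots,x_t]_{j-a}$ has density $1-\tau>0$. Then
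\[
\theta_j=\Big(1-\frac{\tau t}{j-a+t}\Big)\prod_{i<a}\Big(1-\frac{t}{j-i+t}\Big).
\]
By induction on the number of variables, the density of the ideal generated by $U$ does not decrease with the degree. So $\theta_J$ is at least the same expression with $J$ in place of $j$. Put $p=(J+t)/(j+t)$. Since $1\le p\le (J-i+t)/(j-i+t)$ for $i\le a$, Bernoulli's inequality shows that the $p$-th power of each factor for $J$ is at least the corresponding factor for $j$.
\end{proof}

For a subspace $\Lambda\subseteq S_D$, in any degree $D$, and a general linear form $\ell$, define
\[
\theta_j(\Lambda)=\frac{\dim(\Lambda\cap\ell^{D-j}S_j)}{b(j)}\qquad(0\le j\le D).
\]
Thus $\theta_D(\Lambda)$ is the density of $\Lambda$. Adding $\ell^{D-j}S_j$ to $\Lambda$ raises its dimension by $(1-\theta_j(\Lambda))b(j)$. The next lemma is a standard property of generic initial spaces.

\begin{lemma}\label{lem:generic}
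The numbers $\theta_j(\Lambda)$ are the densities of a homogeneous ideal of $S$. Hence they satisfy Lemma~\ref{lem:macaulay}.
\end{lemma}

\begin{proof}
The spaces $I_j=\{w\in S_j:\ell^{D-j}w\in\Lambda\}$ form vector bundles over an open set of linear forms $\ell$. Let $j<D$. Extend $w\in I_j$ to a local section and differentiate in a direction $\ell'$. This gives $(D-j)\ell'w+\ell w'\in I_{j+1}$ for some $w'$. So the images $\bar I_j$ of the $I_j$ in $S/(\ell)$ are graded pieces of an ideal. Since $I_j\cap(\ell)=\ell I_{j-1}$, we have $\dim I_j=\sum_{i\le j}\dim\bar I_i$. This is the dimension in degree $j$ of the extension of that ideal to $(S/(\ell))[\ell]\cong S$.
\end{proof}

\subsection{Packing}

\begin{definition}
A \emph{family} is an irreducible closed $\GL_n$-stable subvariety of a Grassmannian of subspaces of $S_D$. For $C\ge1$, it is \emph{$C$-tame} if some member $U$ lies in a space $\ell^{D-j}S_j$ with $j\le3d$ and $b(j)\le C\dim U$.
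\end{definition}

By semicontinuity, for any fixed $\Lambda$, a general member $U$ of a $C$-tame family satisfies
\begin{equation}\label{eq:tame}
\dim(U\cap\Lambda)\le C\,\theta_{3d}(\Lambda)\dim U .
\end{equation}
This shows that such spaces have few relations. To show that they have none, we prove that a single relation would generate too many others.

\begin{proposition}\label{prop:packing}
Fix $C\ge1$ and $0<\varepsilon<1$. Let $r$ be large and $d\ge t$. If $U_1,\dots,U_q$ are general members of $C$-tame families and $\sum\dim U_i\le(1-\varepsilon)M$, then their sum is direct.
\end{proposition}

\begin{proof}
Put $J=7d$, $\omega=b(J)/M\le(8/r)^t$ and $p=(D+t)/(J+t)\ge r/8$. By Lemma~\ref{lem:generic}, every subspace satisfies
\[
\theta_{3d}\le\theta_J^2\qquad\text{and}\qquad\theta_J\le\theta_D^{\,p}.
\]
Let $\Lambda_y$ be the sum of all the $U_i$ and of $y$ general test spaces $\ell^{D-J}S_J$. Put $z_y=\theta_J(\Lambda_y)$.

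We compute the dimension of the space of relations among these summands in two ways. Adding the test spaces last shows that it is at least $b(J)\sum_{i<y}z_i$. Adding them first and using \eqref{eq:tame} shows that it is at most $b(J)\sum_{i<y}(i\omega)^p+Cz_y^2M$. Therefore
\begin{equation}\label{eq:amplify}
Cz_y^2\ \ge\ \omega\sum_{i<y}\big(z_i-(i\omega)^p\big).
\end{equation}

Suppose that the sum of the $U_i$ is not direct. Then $\theta_{3d}(\Lambda_0)>0$ by \eqref{eq:tame}. An ideal containing a nonzero form of degree $3d$ has dimension at least $b(4d)$ in degree $7d$, so $z_1\ge z_0\ge(4/7)^t\ge\omega$.

Put $c=1/(8C)$. We claim that $z_y\ge cy\omega$ whenever $y\omega\le\varepsilon/2$. This holds for $y\le1$. For larger $y$ in this range, $(i\omega)^p\le ci\omega/2$ for all $i<y$, since $p$ is large. Induction and \eqref{eq:amplify} give
\[
Cz_y^2\ge\frac c2\,\omega^2\binom y2\ge\frac c8(y\omega)^2=C(cy\omega)^2,
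\]
which proves the claim. For $y=\lfloor\varepsilon/(2\omega)\rfloor$, the space $\Lambda_y$ has density at most $1-\varepsilon/2$. Hence $c\varepsilon/4\le z_y\le(1-\varepsilon/2)^p$, which is false for large $r$.
\end{proof}

\subsection{General points of high multiplicity}

In this subsection, $D\ge0$ is arbitrary. A list $(j_i)$ of nonnegative integers \emph{covers} $(t,D)$ if, for general points $p_i\in\mathbb P^t$, no nonzero form of degree $D$ has multiplicity greater than $j_i$ at every $p_i$. When all $j_i\le D$, apolarity identifies the space of these forms with the annihilator of $\sum\ell_i^{D-j_i}S_{j_i}$. A list with an entry $j_i\ge D$ covers trivially.

\begin{lemma}\label{lem:crude}
If $\sum b_t(j_i)\ge3t^2b_t(D)$, then $(j_i)$ covers $(t,D)$.
\end{lemma}

\begin{proof}
Assume that all $j_i<D$, and put $a=\lfloor D/t\rfloor$. By Lemma~\ref{lem:generic}, adding a general $\ell^{D+a-j}S_j$ to a subspace of $S_{D+a}$ multiplies its codimension by at most $1-b(j)/b(D+a)$. Since $b(D+a)<3b(D)$, the forms of degree $D+a$ with the given multiplicities have density less than $\exp(-t^2)$. If a nonzero form of degree $D$ had these multiplicities, its multiples would have density $b(a)/b(D+a)\ge(t+1)^{-t}\ge\exp(-t^2)$.
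\end{proof}

We remove the factor $t^2$ by Hirschowitz's Horace method \cite{Hir}. The weights below are chosen so that the losses in successive dimensions are summable.

\begin{proposition}\label{prop:horace}
There is an absolute constant $C_1$ such that, if $D\ge t$ and $J=\lfloor D/2\rfloor$, then any list of at least $C_1b_t(D)/b_t(J)$ copies of $J$ covers $(t,D)$.
\end{proposition}

\begin{proof}
Define the \emph{weight} at $(t,D)$ of a list with entries $j_i\le D$ to be $\sum b_t(j_i)(D-j_i)^{10}$. Fix a large absolute integer $t_1$. Put
\[
c_t=3t_1^2(t+10)^{10}\quad(t\le t_1),\qquad c_t=c_{t-1}\big(1+10/t+t^{-5/4}\big)\quad(t>t_1).
\]
Then $(t+10)^{10}\le c_t=O(t^{10})$, and so
\begin{equation}\label{eq:weight}
c_tb_{t+10}(D)\ge\frac{c_t}{(t+10)^{10}}(D+t)^{10}b_t(D)\ge(D+t)^{10}b_t(D).
\end{equation}
We claim that, for every $D\ge0$, a list of weight at least $c_tb_{t+10}(D)$ covers $(t,D)$. The proposition follows, because $b_{t+10}(D)\le(2D/t)^{10}b_t(D)$ for $D\ge t$.

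For $t\le t_1$, the claim follows from \eqref{eq:weight} and Lemma~\ref{lem:crude}. Let $t>t_1$, and assume the claim for $t-1$.

\smallskip
\emph{Step 1: preparing the list.} We make three changes. Each loses a fraction $O(t^{-2})$ of the weight.

First, discard the entries with $D-j<(D+t)/\sqrt t$. Unless they already cover, their weight is at most $3t^{-3}(D+t)^{10}b_t(D)$, by Lemma~\ref{lem:crude}. Each remaining entry has $b_t(j)\le\exp(-\sqrt t)\,b_t(D)$.

Second, lower the entries so that the values of $b_t$ at distinct entries differ by a factor greater than $1+t^{-2}$. Grouping the entries greedily from the smallest, this changes each $b_t(j_i)$ by at most that factor. Call the distinct entries \emph{types}. Both $b_t(j)/b_t(D)$ and $b_{t-1}(j)/b_{t-1}(D)$ are at most $(b_t(j)/b_t(D))^{1/2}$. Summing a geometric series gives
\begin{equation}\label{eq:types}
\sum_{\text{types }j}\Big(\frac{b_t(j)}{b_t(D)}+\frac{b_{t-1}(j)}{b_{t-1}(D)}\Big)=O\big(t^2\exp(-\sqrt t/2)\big).
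\end{equation}

Third, set aside a fraction $t^{-2}$, rounded up, of the entries of each type. The cost of rounding is negligible by \eqref{eq:types}. By \eqref{eq:weight}, these reserved entries have $\sum b_t(j)\ge b_t(D)/(2t^2)$. Let $D_1\ge-1$ be the largest integer with $b_t(D_1)\le t^{-5}b_t(D)$. If $D_1\geq0$, the reserved entries cover $(t,D_1)$ by Lemma~\ref{lem:crude}. By \eqref{eq:ratio},
\begin{equation}\label{eq:layers}
D-k\le5(D+t)\frac{\log t}{t}\qquad(D_1<k\le D).
\end{equation}

\smallskip
\emph{Step 2: the specialization.} We will give some of the unreserved entries a starting degree $l\in(D_1,D]$. Fix a hyperplane. For $k=D,D-1,\dots,D_1+1$ in turn, we move the points with starting degree $k$ to general points of the hyperplane, show that the form of degree $k$ under consideration vanishes on it, and divide by its equation. The reserved points then force the last quotient to be zero.

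At stage $k$, an entry $j$ with starting degree $l\ge k$ gives the entry $j-l+k$ on the hyperplane, if this is nonnegative. Its weight at $(t-1,k)$ is
\begin{equation}\label{eq:trace}
b_{t-1}(j-l+k)(l-j)^{10}.
\end{equation}
Put $Q(k)=b_{t+9}(k)$. By induction, it suffices that these weights total at least $c_{t-1}Q(k)$ at every stage.

\smallskip
\emph{Step 3: a fractional assignment.} Fix a type $j$. By \eqref{eq:layers}, every starting degree satisfies
\begin{equation}\label{eq:start}
l-j=(D-j)\big(1-O(t^{-1/2}\log t)\big)\ge\frac{D+t}{2\sqrt t}.
\end{equation}
Define real numbers $y_l$, for $D_1<l\le D$, from the top down by requiring that
\[
F(k):=\sum_{l\ge k}y_l\,b_{t-1}(j-l+k)
\]
equal $Q(k)$ for $D_1<k\le D$. When $k$ drops by one, a term with $i=j-l+k\ge0$ is multiplied by $i/(i+t-1)$, and $Q(k)$ is multiplied by $k/(k+t+9)$. The first factor is at most the second, because $10i\le(l-j)(t-1)$ by \eqref{eq:start}. Hence all $y_l\ge0$, and $F/Q$ is nondecreasing and at most $1$ on $[0,D]$. Summing over $k$ gives
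\[
b_t(j)\sum y_l\le b_{t+10}(D).
\]
The ratio $F/b_{t-1}$ is also nondecreasing. So the mean of $k\in[0,D]$ with weights $F(k)$ is at least its mean with weights $b_{t-1}(k)$, which is $Dt/(t+1)$. The former mean is $jt/(t+1)$ plus the mean of $l-j$ with weights $y_l$. Thus the mean of $l-j$ is at least $(D-j)t/(t+1)$. Expanding $(l-j)^{-10}$ about $l=D$ and using \eqref{eq:start}, we obtain
\[
\sum_l\frac{y_l}{(l-j)^{10}}\le\Gamma\,\frac{b_{t+10}(D)}{b_t(j)(D-j)^{10}},\qquad \Gamma=1+\frac{10}t+O(t^{-3/2}\log t),
\]
with $\Gamma$ depending only on $t$.

Let $w_j$ be the total weight of the unreserved entries of type $j$. By the last inequality, there are enough of them to assign the fractional number
\[
\frac{w_j}{\Gamma\, b_{t+10}(D)}\cdot\frac{y_l}{(l-j)^{10}}
\]
to each starting degree $l$. The total weight at stage $k$ is then
\[
\frac{\sum_j w_j}{\Gamma\, b_{t+10}(D)}\,Q(k)\ge\big(1+\tfrac12t^{-5/4}\big)c_{t-1}Q(k).
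\]

\smallskip
\emph{Step 4: rounding.} For each type, round the partial sums of the assignment down to integers. As a function of $l\in[k,D]$, the expression \eqref{eq:trace} is a product of two monotone factors. Summation by parts shows that the weight at stage $k$ changes by at most $3b_{t-1}(j)D^{10}$ for each type $j$. On the other hand, \eqref{eq:weight}, \eqref{eq:layers} and the choice of $D_1$ give $c_{t-1}Q(k)\ge t^{-5}b_{t-1}(D)(D/2)^{10}$. By \eqref{eq:types}, the relative change is less than $\frac12t^{-5/4}$. This completes the induction.
\end{proof}

\subsection{Covering}

We return to $D=rd$. When little of $S_D$ remains to be spanned, Lemma~\ref{lem:generic} says that small spaces $\ell^{D-d}S_d$ are much more efficient, for their size, than large ones. We use this to trade the large spaces of Proposition~\ref{prop:horace} for small ones.

\begin{proposition}\label{prop:covering}
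Fix $\varepsilon>0$. Let $r$ be large and $t\le d\le3t^2r^t$. If $\Lambda\subseteq S_D$ has codimension at most $\varepsilon M$, then $\Lambda$ and $\lfloor3\varepsilon M/N\rfloor$ general spaces $\ell^{D-d}S_d$ span $S_D$.
\end{proposition}

\begin{proof}
Put $J=\lfloor D/2\rfloor$, $p=(J+t)/(d+t)\ge r/4$ and $\pi=pN/(2b(J))$. By \eqref{eq:ratio}, $\pi\le1/2$. Add to $\Lambda$ a number $x$ of general spaces $\ell^{D-d}S_d$ and a number $y$ of general spaces $\ell^{D-J}S_J$. Let $R(x,y)$ be the codimension of the result, and write $\gamma_j=1-\theta_j$ for this result. Then
\[
R(x,y)-R(x+1,y)=\gamma_dN,\qquad R(x,y)-R(x,y+1)=\gamma_Jb(J).
\]
The number $\gamma_d$ is nonincreasing in $x$ and $y$. So $\gamma_d\le1/2$ whenever $x\ge x_*:=\lceil2\varepsilon M/N\rceil$. In that range, Lemma~\ref{lem:generic} gives $p\gamma_J\le-\log(1-\gamma_d)\le2\gamma_d$, that is,
\[
R(x+1,y)\le(1-\pi)R(x,y)+\pi R(x,y+1).
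\]
Iterating, $R(x_*+x,0)\le\EE\,R(x_*,Y)$, where $Y$ is binomial with parameters $x$ and $\pi$. By Proposition~\ref{prop:horace}, $R(x_*,y)=0$ for $y\ge C_1M/b(J)$.

Take the least $x$ with $x\pi\ge2C_1M/b(J)+9\log M$. Chernoff's bound gives $R(x_*+x,0)\le M\exp(-x\pi/8)<1$, so this codimension is zero. Finally, $b(J)\le(2/3)^tM$, $N\le2M/r$ and $\log M=O(t^2\log r)$. Hence
\[
(x_*+x)N\le2\varepsilon M+2N+\frac{4C_1M+18\,b(J)\log M}{p}=\Big(2\varepsilon+O\Big(\frac{\log r}r\Big)\Big)M.\qedhere
\]
\end{proof}

\section{Growth of products}\label{s:products}

By Lemma~\ref{lem:macaulay}, multiplying a proper nonzero space of forms by all of $S_d$ increases its density. We need an increase by a uniform factor when $S_d$ is replaced by an arbitrary subspace of density close to one.

\subsection{Sets of monomials}

\begin{lemma}\label{lem:monomials}
There are positive absolute constants $\kappa_0,\eta_0,\xi_0,t_0,\lambda_0$, with $\eta_0\le1/100$, that have the following property. Let $t\ge t_0$, $d\ge\lambda_0t$ and $1\le a\le d$. Let $\cK$ and $\cB$ be sets of monomials of degrees $a$ and $d$, with densities $\kappa$ and $1-\beta$. Let $\pi$ be the density of $\cK\cB$.
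\begin{enumerate}
\item[(a)] If $2^{-t-3}\le\kappa\le2\kappa_0$ and $\beta\le3\eta_0$, then $\pi\ge1.4\,\kappa$.
\item[(b)] If $\kappa\ge\kappa_0$ and $\beta\le2\eta_0(1-\kappa)$, then $1-\pi\le(1-\xi_0)(1-\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be the simplex of probability distributions on the $n$ variables, with volume normalized to one. Choose $Z\in\Delta$ uniformly, and then draw $a+d$ variables independently from $Z$. Let $X$ be the product of the first $a$ of them, and $Y$ the product of the others. By the Dirichlet integral, each of $X$, $Y$ and $XY$ is a uniformly distributed monomial of its degree. Put
\[
f(Z)=\Pr(X\in\cK\mid Z),\quad g(Z)=\Pr(Y\in\cB\mid Z),\quad h(Z)=\Pr(XY\in\cK\cB\mid Z).
\]
These functions have means $\kappa$, $1-\beta$ and $\pi$. Put $w=a/(a+d)\le1/2$. We record two inequalities.

Conditioning a symmetric function of independent, identically distributed variables on a fraction $w$ of them multiplies its variance by at most $w$. This is immediate from the Hoeffding decomposition \cite{ES}. Hence
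\begin{equation}\label{eq:cov}
\Cov\big(1_{X\in\cK},1_{XY\in\cK\cB}\mid Z\big)\le\sqrt{f(1-f)h(1-h)/2}.
\end{equation}

Next, put $c_0=2^{-13}$. Say that $Z_1,Z_2\in\Delta$ \emph{overlap} if their coordinatewise minimum has sum at least $c_0$. We claim that there is an absolute $c>0$ such that, for overlapping $Z_1,Z_2$ and large $\lambda_0$,
\begin{equation}\label{eq:mix}
h\big(wZ_1+(1-w)Z_2\big)\ge c\,\big(f(Z_1)g(Z_2)-4^{-t-1}\big).
\end{equation}
Write $Z_i=c_0Z_0+(1-c_0)Z_i'$ with $Z_0,Z_i'\in\Delta$. A draw from $wZ_1+(1-w)Z_2$ can be made as follows. Give it label $1$ with probability $w$, and label $2$ otherwise. Independently, call it neutral with probability $c_0$. Take the variable from $Z_0$ if the draw is neutral, and otherwise from $Z'_i$, where $i$ is its label.

Make $a+d$ such draws. Let $A$ be the event that exactly $a$ have label $1$. Let $A'$ be the event that their product is in $\cK\cB$ and that at least $c_0(a+d)/2$ are neutral. Given $A$, we have $a$ draws from $Z_1$ and $d$ draws from $Z_2$. So
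\[
\Pr(A'\mid A)\ge f(Z_1)g(Z_2)-\exp(-c_0d/8).
\]
With $V=(a+d)w(1-w)$, Stirling's formula shows that $\Pr(A)$ is at least a constant times $V^{-1/2}$. The labels of the neutral draws are independent of all the other data. A binomial variable of variance $V'$ takes each value with probability $O(V'^{-1/2})$, so $\Pr(A\mid A')=O((c_0V)^{-1/2})$. Bayes' rule now gives \eqref{eq:mix}.

\smallskip
(a) By \eqref{eq:cov}, $fg\le fh+\sqrt{fh/2}$. On the set $\Omega=\{g\ge0.95,\ f\le0.03\}$, this gives $h\ge1.6f$ when $h\le0.05$. The same bound is trivial there when $h>0.05$. So we are done if $\int_\Omega f\ge0.9\kappa$. Assume otherwise. By Markov's inequality,
\[
\vol(\Delta\setminus\Omega)\le\zeta:=60\eta_0+68\kappa_0 .
\]
Call $Z$ \emph{spread} if at least $3n/4$ of its coordinates are at least $2^{-12}/n$. Any two spread points overlap. Any $q<n$ coordinates of $Z$ have joint density at most $n^q$, so the points that are not spread have volume at most $2^n\,2^{-12n/4}=4^{-n}$. Let $\Omega'$ be the set of spread points outside $\Omega$ at which $f\ge4^{-t}$. For large $t_0$ we have $\int_{\Omega'}f\ge0.05\kappa$. For small $\eta_0$, the set $G$ of spread points with $g\ge0.95$ has volume at least $1/2$.

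Put $A_\tau=\{Z\in\Omega':f(Z)\ge\tau\}$. By \eqref{eq:mix}, $h\ge c\tau/2$ on $wA_\tau+(1-w)G$. The Brunn--Minkowski inequality gives
\[
\vol\{h\ge c\tau/2\}\ge\vol(A_\tau)^w\vol(G)^{1-w}\ge\frac{\vol(A_\tau)}{2\sqrt\zeta}.
\]
Integrating over $\tau$, we get $\pi\ge c\kappa/(80\sqrt\zeta)$. This exceeds $1.4\kappa$ when $\kappa_0$ and $\eta_0$ are small. We now fix $\kappa_0$, and remain free to decrease $\eta_0$.

\smallskip
(b) Put $\sigma=1-\kappa$, which we may assume is positive, and redefine $\zeta=4\eta_0+\xi_0$. Suppose that $1-\pi>(1-\xi_0)\sigma$. The event that $X\in\cK$ and $XY\notin\cK\cB$ has probability at most $\beta$. So the two indicators in \eqref{eq:cov} differ with probability at most $2\beta+\pi-\kappa\le\zeta\sigma$. By \eqref{eq:cov}, the conditional variance of their difference is at least $(1-2^{-1/2})(f(1-f)+h(1-h))$. Therefore
\[
\EE\big[f(1-f)+h(1-h)\big]\le4\zeta\sigma .
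\]
Put $F=\{f\ge1/2\}$, $G=\{g\ge1/2\}$, $H=\{h\ge c/8\}$ and $v=\vol F$. It follows that
\begin{equation}\label{eq:boolean}
1-v\le(1+8\zeta)\sigma,\qquad 1-\vol G\le\zeta\sigma,\qquad 1-\vol H\ge(1-\zeta-32\zeta/c)\sigma .
\end{equation}
In particular, $v\ge\kappa_0/2$ for small $\zeta$.

We use McCann's displacement interpolation \cite{McC}. Two compactly supported probability densities, bounded by $m_0$ and $m_1$, have a coupling $(Z_{(0)},Z_{(1)})$ such that each $Z_{(\tau)}=(1-\tau)Z_{(0)}+\tau Z_{(1)}$ has density at most $m_0^{1-\tau}m_1^\tau$. Apply this to the uniform distributions on $F$ and on $\Delta$. Then $Z_{(\tau)}$ has density at most $v^{\tau-1}$.

The points $Z_{(0)}$ and $Z_{(1/2)}$ always overlap. So by \eqref{eq:mix}, if $Z_{(1/2)}\in G$, then $Z_{((1-w)/2)}\in H$. Since $(1-w)/2\ge1/4$, this gives $1-\zeta\sigma v^{-1/2}\le v^{-3/4}\vol H$. Using $v^{3/4}-v\ge v(1-v)/4$, we find
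\[
1-\vol H\le1-v^{3/4}+\zeta\sigma\le\big((1-\kappa_0/8)(1+8\zeta)+\zeta\big)\sigma .
\]
This contradicts \eqref{eq:boolean} when $\eta_0$ and $\xi_0$ are small enough.
\end{proof}

\subsection{Spaces of forms}

For subspaces $K$ and $B$ of $S$, let $KB$ be the span of the products of their elements.

\begin{proposition}\label{prop:products}
There are absolute constants $\lambda\ge1$ and $0<\eta,\xi<1$ with the following property. For all $t\ge2$ and $d\ge\lambda t$, there is an integer $1\le a<d$ for which the numbers
\[
\nu=b(a)-1,\qquad E=b(d+a)-N
\]
satisfy $\nu\ge\eta N$ and $E\ge2\nu$, and the following holds. Let $u\in S_a$ be general. Let $K\subseteq S_a$ and $B\subseteq S_d$ be any subspaces of the same codimension $\rho<\nu$, with $u\in K$. Put $\theta=1-\rho/\nu$. Then the image of $KB$ in the $E$-dimensional space $S_{d+a}/uS_d$ has dimension at least
\[
\big(\theta+\xi\theta(1-\theta)\big)E.
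\]
\end{proposition}

\begin{proof}
Let $\cK$ and $\cB$ be the sets of lexicographic leading monomials of $K$ and $B$. The density of $\cK$ lies between $\theta$ and $2\theta$. The leading monomial of $u$ is $x_0^a$. So the dimension of the image is at least the number of monomials in $\cK\cB$ that are not divisible by $x_0^a$. Also, $u$ is irreducible since $t\ge2$. Multiplying $B$ by a single element of $K\setminus\CC u$ therefore shows that the dimension is at least
\begin{equation}\label{eq:single}
N-\rho-b(d-a).
\end{equation}
We enlarge the constant $t_0$ of Lemma~\ref{lem:monomials} as needed, and choose $\lambda$ last.

\smallskip
\emph{Case 1: $t\ge t_0$.} Take the least $a$ with $b(a)\ge\eta_0N$. By \eqref{eq:ratio}, $a\ge0.8d$. It follows that
\[
b(a)\le2\eta_0N,\qquad b(d-a)\le0.3^tN,\qquad 2^{-t}\le N/b(d+a)\le0.6^t .
\]
This gives the required bounds on $a$, $\nu$ and $E$.

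If $\theta\ge\kappa_0$, Lemma~\ref{lem:monomials}(b) bounds the codimension of the image by
\[
(1-\xi_0)(1-\theta)b(d+a)\le(1-\xi_0/2)(1-\theta)E.
\]
If $\theta\le2^{-t-2}$, then \eqref{eq:single} is at least $N/2\ge2\theta E$.

In the remaining range, delete from $\cK$ the monomials whose $x_0$-exponent is at least $0.7a$, and from $\cB$ those whose $x_0$-exponent is at least $0.3a$. By \eqref{eq:ratio}, the deleted sets have densities at most $3^{-t}\le0.1\theta$ and $0.8^t\le\eta_0$. No remaining product is divisible by $x_0^a$. By Lemma~\ref{lem:monomials}(a), the image has dimension at least $1.26\,\theta E$.

\smallskip
\emph{Case 2: $2\le t<t_0$.} Take $a=\lceil wd\rceil$, where $w>0$ is a small absolute constant, and take $\lambda\ge100/w$. In this case, implied constants depend only on $t_0$, and $o(1)$ refers to $w\to0$. Both $E$ and $N-b(d-a)$ equal $(1+o(1))\,a\,b_{t-1}(d+a)$. Moreover,
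\begin{equation}\label{eq:small-t}
b(a)\ge w^{t_0}N,\qquad E\ge(d/2a)^{t-1}b(a).
\end{equation}
This gives the bounds on $\nu$ and $E$. It also shows that \eqref{eq:single} is $(1-o(1))E$, which settles $\theta\le1/4$.

Let $\theta\ge1/4$. We count the monomials $x^\mu\notin\cK\cB$ of degree $d+a$ with $\mu_0<a$, according to the set $I=\{i:\mu_i<a\}$. It contains $0$, and $|I|\le t$ because $w$ is small.

Suppose that $I=\{0\}$. Choose a monomial of $\cK$ with the least $x_0$-exponent $z$. Then $\theta\le b(a-z)/b(a)\le(1-z/(a+t))^2$, so
\[
z\le(a+t)(1-\sqrt\theta)\le\tfrac23(a+t)(1-\theta).
\]
The number of $\mu$ with $\mu_0<z$ is at most $z\,b_{t-1}(d+a)\le0.7(1-\theta)E$. Every other $x^\mu$ with this $I$ is divisible by the chosen monomial, so at most $\rho$ of them lie outside $\cK\cB$.

Now fix $I$ with $|I|=q\ge2$. To $\mu$ associate $\gamma=(\lfloor\mu_i/(2t)\rfloor)_{i\in I}$, whose entries sum to at most $a/2$. For each $\gamma$, fix if possible a monomial of $\cK$ with exponents $\gamma$ on $I$. It divides $x^\mu$, and the quotient determines $\mu$ up to $2^q$ choices. So at most $2^q\rho$ such $x^\mu$ lie outside $\cK\cB$. If there is no such monomial, then $\gamma$ accounts for at least $b_{t-q}(\lceil a/2\rceil)$ of the $\rho$ monomials outside $\cK$. Each $\gamma$ arises from at most $(2t)^qb_{t-q}(d+a)$ exponents $\mu$.

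Altogether, the sets $I$ with $q\ge2$ contribute $O(\rho(d/a)^{t-2})$ monomials. By \eqref{eq:small-t}, this is $o(1)(1-\theta)E$. The image therefore has codimension at most $0.8(1-\theta)E$.
\end{proof}

\section{Expressiveness for high activation degree}\label{s:main}

By \eqref{eq:terracini}, it suffices to prove Theorem~\ref{thm:main} for $s=\lfloor M/N\rfloor$ and $s=\lceil M/N\rceil$. In the next two subsections, we assume that $|sN-M|\le N$. A \emph{degeneration} of a sum of spaces $T_g$ is a space of limits of vectors in that sum, taken along a curve of parameters. The dimension of a degeneration, or of an iterated degeneration, is at most that of the general sum.

\subsection{Forms of small degree}

The following argument goes back to \AA dlandsvik \cite{Adl}. It was used for spaces of forms by Nenashev \cite{Nen}, and in general by Blomenhofer and Casarotti \cite{BC}.

\begin{lemma}\label{lem:stationary}
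Let $U_1,\dots,U_q$ be general members of a family of $k$-dimensional subspaces of $S_D$. Their sum is direct if $qk\le M-k^2$, and equals $S_D$ if $qk\ge M+k^2$.
\end{lemma}

\begin{proof}
Let $U$ be another general member, and put $z_q=\dim(U\cap(U_1+\dots+U_q))$. If $z_q=z_{q+1}$, then exchanging the $U_i$ one at a time shows that this intersection depends only on $U$. As $U$ varies, these intersections span a $\GL_n$-stable subspace of $U_1+\dots+U_q$. Since $S_D$ is irreducible, either $z_q=0$ or the sum is $S_D$. So once $z_q$ is positive, it increases strictly until the sum is $S_D$. As $z_q\le k$, both statements follow.
\end{proof}

\begin{proposition}\label{prop:small}
Fix $\lambda\ge1$. If $r$ is large, $t\ge2$ and $d\le\lambda t$, then $\dim\Sigma_s=\min\{sN,M\}$.
\end{proposition}

\begin{proof}
We first check that $M\ge100N^3$. If $d\ge t$, then $N\le(6\lambda)^t$ and $M\ge r^t$. If $x=t/d\ge1$, then $N^{1/d}\le6x$, while $M^{1/d}$ is at least both $(1+r/x)^x$ and $(1+x/r)^r$. The first of these is at least $\max\{r,2^x\}$ when $x\le r$. The second is at least $2^{r-3}(x/r)^3$ when $x\ge r$. So $M^{1/d}\ge100(6x)^3$ for large $r$.

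For general $g,h_1,h_2\in S_d$, put
\[
P=g^{r-2}(gS_d+h_1S_d+h_2S_d)+g^{r-3}\langle h_1^3,h_2^3\rangle,\qquad Q=P+g^{r-3}\langle h_1^2h_2,h_1h_2^2\rangle .
\]
The three forms are a regular sequence, so $\dim P=3N-1$ and $\dim Q=3N+1$.

As $\tau\to0$, the sum $T_g+T_{g+\tau h_1}+T_{g+\tau h_2}$ degenerates to $P+\langle g^{r-3}(h_1^2h_2-h_1h_2^2)\rangle$. Indeed, difference quotients give the first summand of $P$. The sum also contains the values and first derivatives of $(g+xh_1+yh_2)^r$ at $(0,0)$, $(\tau,0)$ and $(0,\tau)$. These three double points converge to the scheme with ideal $(xy(x+y))+(x,y)^4$, which gives the remaining vectors. Rescaling $h_2$ fixes $P$ and $Q$ and moves the last vector. Thus three tangent spaces degenerate to $P$ plus a general vector of $Q$.

Form $m=\lfloor s/3\rfloor\ge32N^2$ such triples. Let $\Lambda_0$ be the sum of $P_1,\dots,P_m$ and the at most two remaining tangent spaces. Each of the latter lies in a general space $P$. By Lemma~\ref{lem:stationary}, the sum of $m+2$ general spaces $P$ is direct, and $Q_1+\dots+Q_m=S_D$. In particular, $\dim\Lambda_0=sN-m$.

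Put $F(j)=\dim(\Lambda_0+Q_1+\dots+Q_j)$. By symmetry and submodularity, $F$ is concave. Rado's theorem on independent transversals \cite{Rado} shows that $\Lambda_0$ and general vectors of $Q_1,\dots,Q_m$ span a space of dimension $\min_j\{F(j)+m-j\}$. The minimum is attained at $j=0$ or $j=m$, so it equals $\min\{sN,M\}$.
\end{proof}

\subsection{Forms of large degree}

When $d$ is large, one movable vector for each triple is far too few. We instead obtain at least $\eta N$ movable vectors from each pair. The dimension count in Step~3 below is the one behind geometric rank \cite{KMZ}. The tangent space used there is familiar from catalecticant varieties \cite{IK}.

\begin{proposition}\label{prop:large}
Let $\lambda$ be as in Proposition~\ref{prop:products}. If $r$ is large, $t\ge2$ and $\lambda t\le d\le3t^2r^t$, then $\dim\Sigma_s=\min\{sN,M\}$.
\end{proposition}

\begin{proof}
Take $a,\nu,E,\eta,\xi$ from Proposition~\ref{prop:products}. Put $e=d-a$, $m=\lfloor s/2\rfloor$ and $\varepsilon=\xi\eta/100$. For large $r$, we have $N,E\le\varepsilon M$ and $m\ge M/(3N)$. In particular, $m\nu\ge\eta M/3$.

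\smallskip
\emph{Step 1: colliding pairs.} As $\tau\to0$, the sum $T_g+T_{g+\tau h}$ degenerates to
\[
g^{r-2}(gS_d+hS_d)+\langle g^{r-3}h^3\rangle ,
\]
since two double points on a line converge to a point of multiplicity four. Now set $g=up$ and $h=uq+\tau\delta$, with general $u\in S_a$, $p,q\in S_e$ and $\delta\in S_d$. For $w\in S_a$, we have $h\cdot pw-g\cdot qw=\tau p\delta w$. Letting $\tau\to0$ again, we obtain the degeneration $P+f\delta S_a$, where
\[
P=u^{r-1}p^{r-3}\big(p^2S_d+pqS_d+\langle uq^3\rangle\big),\qquad f=u^{r-2}p^{r-1}.
\]
Put $Q=P+fS_{d+a}$. Since $u,p,q$ are pairwise coprime,
\[
\dim P=2N-\nu,\qquad P\cap fS_{d+a}=fuS_d,\qquad Q/P\cong S_{d+a}/uS_d .
\]

We have $P\subseteq u^{r-1}p^{r-3}S_{d+2e}$ and $Q\subseteq u^{r-2}p^{r-3}S_{d+a+2e}$. Log-concavity gives $b(j+2e)\le\eta^{-2}b(j)$ for $j\ge a$. Letting $u$ and $p$ tend to powers of one linear form shows that the closures of the sets of spaces $P$ and of spaces $Q$ are $\eta^{-2}$-tame families. So is the family of spaces $T_g$.

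Form $m$ such pairs, with independent general parameters. Let $\Lambda_0$ be the sum of $P_1,\dots,P_m$ and, if $s$ is odd, one general $T_g$. The dimensions of these summands total $sN-m\nu\le(1-2\varepsilon)M$. By Proposition~\ref{prop:packing}, the sum is direct. Its codimension is therefore
\[
R=M-sN+m\nu .
\]
It remains to show that, for general $\delta=(\delta_1,\dots,\delta_m)$, the codimension $c$ of
\[
\Lambda(\delta)=\Lambda_0+\sum_{i}f_i\delta_iS_a
\]
is at most $\max\{0,R-m\nu\}$.

\smallskip
\emph{Step 2: packing and covering.} We claim that there are $m_1,m_2\le m$ such that
\begin{align}
&\bigoplus_{i\le m_1}Q_i/P_i\to S_D/\Lambda_0\ \text{ is injective}, && m_1E\ge(1-0.1\xi)m\nu,\label{eq:inj}\\
&\bigoplus_{i\le m_2}Q_i/P_i\to S_D/\Lambda_0\ \text{ is surjective}, && m_2E\le(1+0.4\xi)m\nu.\label{eq:surj}
\end{align}
For \eqref{eq:inj}, replace $P_1,P_2,\dots$ by $Q_1,Q_2,\dots$ until the dimensions of the summands total between $(1-2\varepsilon)M$ and $(1-\varepsilon)M$. The sum is still direct, by Proposition~\ref{prop:packing}. The number $m_1$ of replacements satisfies $m_1E\ge R-2\varepsilon M\ge m\nu-3\varepsilon M$.

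For \eqref{eq:surj}, first set aside the last $\lfloor6\varepsilon M/N\rfloor\le0.2m$ spaces $P_i$, and then do the same with the others. The number $m_2$ of replacements needed satisfies $m_2E\le R+12\varepsilon M\le m\nu+13\varepsilon M$. As $E\ge2\nu$, at most $0.7m$ replacements are needed in either process, so there are enough pairs. The resulting direct sum has codimension at most $2\varepsilon M$. Each space set aside contains $(up)^{r-1}S_d$, which specializes to $\ell^{D-d}S_d$. By Proposition~\ref{prop:covering}, these spaces complete the sum to $S_D$.

\smallskip
\emph{Step 3: the variety of annihilators.} Suppose that $c>\max\{0,R-m\nu\}$. The pairs $(\delta,\varphi)$, with $\delta$ general and $\varphi\in\Lambda(\delta)^\perp\subseteq S_D^*$, form an irreducible variety of dimension $mN+c$. Let $\Phi\subseteq\Lambda_0^\perp$ be the closure of its projection. For general $\varphi\in\Phi$, consider the bilinear forms
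\[
S_a\times S_d\to\CC,\qquad(w,v)\mapsto\varphi(f_iwv).
\]
Let $K_i$ and $B_i$ be their left and right kernels. These forms all have the same rank $\rho$. Indeed, when the $(u_i,p_i,q_i)$ are also allowed to vary, we get an irreducible variety that is stable under permuting the indices. Moreover $u_i\in K_i$, because $f_iu_iS_d\subseteq P_i$. So $\rho\le\nu$.

The fiber over $\varphi$ lies in $B_1\times\dots\times B_m$, which has dimension $m(N-\rho)$. Hence $\dim\Phi\ge c+m\rho$. The bilinear forms have rank at most $\rho$ on all of $\Phi$. Therefore every tangent vector to $\Phi$ at $\varphi$ annihilates each $f_iK_iB_i$, as well as $\Lambda_0$. This gives
\begin{equation}\label{eq:key}
\codim\Lambda_1\ge c+m\rho,\qquad\Lambda_1:=\Lambda_0+\sum_if_iK_iB_i .
\end{equation}
Since $\codim\Lambda_1\le R<c+m\nu$, we have $\rho<\nu$. Put $\theta=1-\rho/\nu$. The two lower bounds on $c$ turn \eqref{eq:key} into
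\begin{equation}\label{eq:two}
\dim(\Lambda_1/\Lambda_0)<\theta m\nu\qquad\text{and}\qquad\codim\Lambda_1>(1-\theta)m\nu .
\end{equation}

Apply Proposition~\ref{prop:products} to each pair $K_i,B_i$. If $\theta\le1/2$, then \eqref{eq:inj} gives
\[
\dim(\Lambda_1/\Lambda_0)\ge m_1E\,\theta(1+\xi/2)\ge\theta m\nu .
\]
If $\theta\ge1/2$, then \eqref{eq:surj} gives
\[
\codim\Lambda_1\le m_2E\,(1-\theta)(1-\xi/2)\le(1-\theta)m\nu .
\]
Each case contradicts \eqref{eq:two}.
\end{proof}

\subsection{Deep networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $t=0$ is trivial. The case $t=1$ is known \cite{LORS}. To see it, take $g_i=\ell_i^d$. By apolarity, the claim becomes Hermite interpolation on $\mathbb P^1$.

Let $t\ge2$. Propositions~\ref{prop:small} and~\ref{prop:large} give an absolute constant $r_0$ such that the theorem holds for $r\ge r_0$ and $d\le3t^2r^t$. We treat larger $d$ by induction. Whenever $d>t^2r^t$,
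\[
r^t\ge\frac MN=\prod_{i=1}^t\frac{rd+i}{d+i}\ge r^t\Big(1-\frac{t^2}d\Big)>r^t-1 .
\]
By the theorem of Fr\"oberg, Ottaviani, and Shapiro \cite{FOS}, $\Sigma_s=S_D$ for $s=r^t$. So we only need the sum of $r^t-1$ general spaces $T_g$ to be direct.

Let $d>3t^2r^t$ and $d'=\lfloor d/2\rfloor>t^2r^t$. By induction, there are $r^t-1$ forms $h_i\in S_{d'}$ whose $(r-1)$-st powers have no relation with coefficients of degree $d'$. They then have none with coefficients of lower degree. Put
\[
g_i=x_0^{d-2d'}h_i(x_0^2,\dots,x_t^2).
\]
Consider a relation among the $g_i^{r-1}$ with coefficients in $S_d$. Cancel the common power of $x_0$, and separate the monomials according to the parities of their exponents. This gives relations among the $h_i^{r-1}$ with coefficients of degree at most $d'$. All of them are trivial, so the original relation is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:networks}]
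The $r$-th powers of forms of degree $j$ span $S_{rj}$. So by induction on $i\le L-2$, the outputs of the $i$-th hidden layer span $S_{r^i}$ for general weights. The inputs of the last hidden layer are therefore arbitrary elements of $S_d$. With $s=d_{L-1}$ and $k=d_L$, the complexified neurovariety is the closure of the set of sums
\[
\sum_{i=1}^s v_i\otimes g_i^r,\qquad v_i\in\CC^k,\ g_i\in S_d .
\]
For any other inner widths, it is contained in this closure. Its dimension is at most $\min\{s(N+k-1),kM\}$.

(a) The image of the differential is $\sum_i(\CC^k\otimes g_i^r+v_i\otimes T_{g_i})$. We split the outputs as Abo and Brambilla do for $d=1$ \cite{AB}. Write $s=qk$, and let each coordinate vector occur $q$ times among the $v_i$. Each output then receives $q$ general spaces $T_g$ and $(k-1)q$ further general powers. By Theorem~\ref{thm:main}, and because the powers span $S_D$, these span a space of dimension $\min\{q(N+k-1),M\}$. Summing over the outputs gives the upper bound above.

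(b) This follows from (a) and the containment above.

(c) We use the following theorem of Massarenti and Mella \cite{MM2}. Let $X$ be an irreducible nondegenerate projective variety with generically finite Gauss map. If the affine tangent spaces at $s+1$ general points of $X$ are independent, then a general point of the $s$-th secant variety has a unique decomposition. For the variety of powers $g^r$, the independence is given by Theorem~\ref{thm:main}. The Gauss map is injective, because $g^{r-1}$ is the greatest common divisor of the elements of $T_g$.
\end{proof}

\section{Outlook}\label{s:outlook}

\subsubsection*{The optimal activation degree}

Ottaviani's conjecture suggests that Theorem~\ref{thm:main} holds for all $r\ge3$ when $d\ge2$. Our proof needs large $r$ for Propositions~\ref{prop:packing} and~\ref{prop:covering}, and for the inequality $M\ge100N^3$ in Proposition~\ref{prop:small}. The product inequality of Section~\ref{s:products} does not involve $r$, and the collision of pairs works for every $r\ge3$. Packing and covering statements whose error tends to zero as $n\to\infty$, with $r$ fixed, would be a natural next step toward the activation degrees used in practice.

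\subsubsection*{Narrow inner layers}

Corollary~\ref{cor:networks} assumes that the inner layers are wide enough to produce all forms of their degree. Their weights are then redundant, so our count differs from the expected dimension in \cite{FRWY}, which counts the weights of all layers. For narrower layers, $S$ is replaced by the algebra generated by the neurons of one layer. Extending our method would require a substitute for Lemma~\ref{lem:macaulay} in these algebras.

\subsubsection*{Several outputs}

For $d_L>1$, Corollary~\ref{cor:networks}(a) determines the least filling width of the last hidden layer up to an error of $d_L-1$. It would be interesting to remove this error, which means treating the widths that are not multiples of $d_L$.

\end{document}
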